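# Exact Ergodic Coverage by Lipschitz Pushforward Maps: John Domains and the Price of No-Fly Zones

Claude

*Autonomous unpublished manuscript*

## Abstract

Pushforward trajectory design composes a radial trajectory on an annulus with a map $G$, and its guarantees depend on the Lipschitz constant of $G$. We ask which regions such a map can cover exactly, with no density error and no entry into forbidden space. In every dimension $d\ge2$, they are precisely the closures of *John domains*. Every positive Lipschitz density on such a region is an exact Lipschitz pushforward, whatever its topology. Conversely, any Lipschitz map with bounded occupancy density has such a region as its image. In the plane we determine the least Lipschitz constant up to absolute factors in two settings. For a region without holes it is the relative isoperimetric constant. For a square with $m$ separated no-fly discs it is $O(\sqrt m)$ for all positions and radii, and evenly spread discs attain this order however small they are. The constructions fold the latent domain along a tree of corridors, and all bounds are uniform in the inner radius of the annulus.

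## 1 Introduction

Aghazadeh, Malekzadeh, Ghasemi and Pishro-Nik [1] generate coverage trajectories of the form $\mathbf x(t)=G(\mathbf z(t))$. The latent trajectory $\mathbf z$ has uniform occupancy $\pi_0^\delta$ on an annulus $D_\delta$. Let $F$ be the free region, meaning the service area with the no-fly zones removed, and let $f$ be the target density. The design goal is
$$G(D_\delta)=F,\qquad G_\#\pi_0^\delta=f. \tag{1}$$
The learned maps of [1] are diffeomorphisms and meet (1) only approximately. Zones are handled by soft penalties, and a mismatch of topology leaves a residual error. Since the bounds of [1] involve the Lipschitz constant of $G$, there is a question that precedes any training. *For which $F$ does (1) have a Lipschitz solution, and how large must its constant be?*

The classical existence theorems produce homeomorphisms onto convex, smooth or star-shaped regions [6, 8, 12]. The usual lower bounds transfer an isoperimetric inequality from source to target [18]. Neither approach decides the question.

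**Our approach: fold the latent domain along a tree.** Ergodicity does not require $G$ to be injective. We cut the latent domain into nested frames and send each frame onto one simplex of a triangulation of the target. Solving (1) then reduces to finding a tree of corridors, each wide enough for the volume that it serves.

**Contributions.**

1. We turn any such tree into an exact pushforward with a controlled Lipschitz constant (Proposition 2).
2. We characterize the regions for which (1) has a Lipschitz solution, in all dimensions (Theorem 1).
3. We show that isoperimetry determines the optimal constant for planar regions without holes (Theorem 2).
4. We show that the worst-case cost of $m$ separated no-fly discs is of order $\sqrt m$ (Theorem 3).

**Notation.** $|E|$ is Lebesgue measure. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. A map is *measure-preserving* if it carries one uniform probability measure to another. The *clearance* of $x$ in a set $F$ is $\rho_F(x)=\operatorname{dist}(x,\mathbb R^d\setminus F)$.

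## 2 Problem Setup

### 2.1 The Latent Domain

Fix $d\ge2$ and $0<\delta\le\frac12$. Let $\pi_0^\delta$ be uniform on $D_\delta=\{z\in\mathbb R^d:\delta\le|z|\le1\}$. For compact $F$ of positive volume, define
$$\Lambda(F)=\inf\{\operatorname{Lip}G:\ G\text{ is a measure-preserving map of }D_\delta\text{ onto }F\}.$$

**Proposition 1 (Change of latent domain).** *There are measure-preserving $C$-Lipschitz maps of $D_\delta$ onto $S=[0,1]^d$ and of $S$ onto $D_\delta$.*

The proof is in Appendix B. It lets us work with the cube throughout.

### 2.2 John Domains

A bounded domain $\Omega$ is *$J$-John*, with $J\ge1$, if there is $x_0\in\Omega$ such that every $x\in\Omega$ is joined to $x_0$ by a path $\gamma$ in $\Omega$ satisfying
$$\operatorname{diam}\gamma[x,y]\le J\rho_\Omega(y)\qquad\text{for all }y\text{ on }\gamma. \tag{2}$$
Using length in place of diameter gives the same class of domains [16]. In flight terms, every point has a route home whose clearance grows linearly with the distance reached. Let $J(F)$ be the infimum of those $J$ for which $F$ is the closure of a $J$-John domain.

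### 2.3 Routing Trees

Every bounded domain $\Omega$ has a Whitney triangulation, obtained from its dyadic Whitney cubes by coning faces from their centres in order of dimension. We call its $d$-simplices *cells*. A cell $\Delta$ of diameter $\ell$ has $|\Delta|\asymp\ell^d$, and $\rho_\Omega\asymp\ell$ on it. A *step* is a move between cells sharing a facet. The cells containing the ends of a path $\gamma$ are at most $C(1+\int_\gamma|dx|/\rho_\Omega)$ steps apart.

A *routing tree* with parameter $\beta$ is a rooted tree in which each node $u$ has a cell $\Delta_u$, of diameter $\ell_u$, and a weight $b_u>0$. Several nodes may share a cell. We require:

- **(R1)** Each node has at most $\beta$ children, all within $\beta$ steps of it.
- **(R2)** For each cell $\Delta$, the nodes in $\Delta$ weigh at most $\beta|\Delta|$, and the nodes within $\beta$ steps weigh at least $|\Delta|/\beta$.

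The *load* $a_u$ is the total weight of $u$ and its descendants. The *cost* of the tree is
$$\kappa=\sup_u\ \ell_u\,a_u^{1-1/d}/b_u .$$
It compares the surface area of a latent cube of volume $a_u$ with the corridor cross-section $b_u/\ell_u$.

**Proposition 2 (Folding along a tree).** *Suppose $|\Omega|=1$ and $\Omega$ has a routing tree of cost $\kappa$. Then some $C(d,\beta)\kappa$-Lipschitz map of $S$ onto $\overline\Omega$ carries Lebesgue measure on $S$ to Lebesgue measure on $\Omega$.*

The proof (Appendix A) first rebalances the tree, so that the nested latent boxes never become thin.

## 3 Theoretical Guarantees

### 3.1 Exact Coverage Criterion

**Theorem 1 (Exact Coverage Criterion).** *Let $F\subset\mathbb R^d$ be compact with $|F|=1$. The following are equivalent.*

*(a) $F$ is the closure of a John domain.*

*(b) Problem (1) has a Lipschitz solution for every positive Lipschitz probability density $f$ on $F$.*

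*(c) $F=G(D_\delta)$ for some Lipschitz $G$ such that $G_\#\pi_0^\delta$ has a bounded density.*

*Moreover,*
$$c\,J(F)^{1/(2d)}\le\Lambda(F)\le C\,J(F)^{d-1}. \tag{3}$$

The proof (Appendix C) uses Proposition 2 in one direction and the $d$-dimensional Hex theorem in the other.

**Interpretation.** One annulus serves every John domain, including the Koch snowflake and regions with infinitely many holes. In the converse, nothing is assumed about the topology or the interior of $F$.

### 3.2 Optimal Constant Without Holes

For a planar domain $\Omega$, let $\operatorname{Iso}(\Omega)$ be the least constant such that
$$\min(|E|,|\Omega\setminus E|)^{1/2}\le\operatorname{Iso}(\Omega)\operatorname{Per}(E;\Omega)\qquad\text{for all measurable }E\subset\Omega.$$

**Theorem 2 (Isoperimetric Formula).** *For every bounded simply connected Lipschitz domain $\Omega\subset\mathbb R^2$ of area one,*
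$$\Lambda(\overline\Omega)\asymp\operatorname{Iso}(\Omega).$$
*The constants are absolute. In particular, they do not depend on the regularity of the boundary.*

The proof (Appendix D) obtains the tree from a suitably centred Riemann map.

**Interpretation.** It is classical that Lipschitz maps transfer isoperimetric inequalities. Theorem 2 is a converse, with only a constant factor lost.

### 3.3 The Price of No-Fly Zones

**Theorem 3 (No-Fly Zone Bound).** *Let $F=[0,1]^2\setminus\bigcup_{i=1}^mB(p_i,r_i)$, where $m\ge1$ and the open discs $B(p_i,2r_i)$ are disjoint and contained in the square. Then*
$$\frac{c}{\max\rho_F}\le\Lambda(F)\le C\sqrt m .$$
*In particular, if the centres are $O(m^{-1/2})$-dense in the square, then $\Lambda(F)\asymp\sqrt m$ for all admissible radii.*

The proof is in Appendix E.

**Interpretation.** The upper bound does not follow from (3). A row of $m$ discs across the square forces $J(F)\ge cm$, and the tree must use many gaps in parallel. Isoperimetry does not detect the lower bound. Functions extend across each disc from its collar with a bounded loss in $\int|\nabla\cdot|$, so $\operatorname{Iso}\le C$ throughout this family.

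### 3.4 End-to-End Coverage Bound

**Corollary 1 (Coverage without a residual).** *Let $F$ be the closure of a John domain and $f$ a positive Lipschitz probability density on it. For some Lipschitz $G$, the trajectory $G(\mathbf z(t))$ stays in $F$, and its average $S_K$ of any $\varphi\in L^2(f)$ over $K$ latent cycles satisfies*
$$\mathbb E\Big|S_K-\int\varphi f\Big|^2\le\frac{\operatorname{Var}_f(\varphi)}{K}.$$

To see this, rescale and take $G$ from Theorem 1(b). The cycles of [1] are i.i.d., and the latent position at a uniform time in a cycle has law $\pi_0^\delta$. Each cycle average therefore has mean $\int\varphi f$ and, by Jensen's inequality, variance at most $\operatorname{Var}_f(\varphi)$.

## 4 Related Work

**Prescribed Jacobians.** Lipschitz transport is known between smooth uniformly convex domains [6] and between Hölder densities on a smooth domain [8]. Fonseca and Parry [12] construct bi-Lipschitz maps of constant Jacobian onto star-shaped Lipschitz domains. Images of a ball under incompressible Sobolev maps are studied in [19]. The linearized problem, the divergence equation, is solvable on John domains in $W^{1,p}$ for $1<p<\infty$ [2]. We know of no earlier exact Lipschitz construction for general John domains.

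**Regular maps.** The maps in Theorem 1(c) are regular in the sense of David and Semmes [9]. By Bonk–Kleiner [4] and Dymond–Kaluža–Kopecká [11], they are bi-Lipschitz on open sets whose union is dense. Their images consequently have dense interior. Theorem 1 identifies these images exactly.

**Functional inequalities and obstructions.** John domains satisfy Sobolev–Poincaré inequalities [3]. Buckley and Koskela [5] prove the converse under a separation hypothesis, which holds for simply connected planar domains and cannot be dropped. Their theorem is the closest precedent for (c)⇒(a), which needs no such hypothesis. Other obstructions to Lipschitz or invertible transport appear in [7, 10, 18].

**Borrowed techniques.** Sending nested frames to the edges of a tree goes back to Kaufman [15], whose maps have rank at most one. Lemma 1 below is a tree form of the known Boman chain condition [3], proved here to track its constant. We also use Alexander's trick, Moser's flow, and radial projection in the manner of Federer and Fleming.

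## 5 Conclusion

The John condition decides whether a region can be covered exactly by a Lipschitz pushforward. In the plane, the cost is the isoperimetric constant when there are no holes, and separated discs in a square cost $\Theta(\sqrt m)$ in the worst case.

**Limitations and future work.** (i) Our maps fold and are only Lipschitz. They satisfy the hypotheses of the ergodicity and convergence results of [1], but they are not flow maps, and its $C^2$ acceleration bound does not apply. (ii) We do not claim that the exponent $1/(2d)$ in (3) is sharp. (iii) We leave open whether $\Lambda\le C\sqrt{m+1}\operatorname{Iso}$ for every planar Lipschitz domain of area one with $m$ holes.

## A Proof of Proposition 2 (Folding Along a Tree)

Constants in this appendix may depend on $\beta$.

**Step 1: Normalization.** Between each non-root node $u$ and its parent, insert nodes of weight $b_u$ along a shortest sequence of steps. From each original node $u$, also hang a chain of boundedly many nodes of weight $b_u$ that walks through the cells within $\beta$ steps. Loads grow by a bounded factor, and each cell now carries weight $\asymp|\Delta|$. Rescale the weights cell by cell.

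After increasing $\kappa$ by a constant factor, we may thus assume that the weights in each cell sum to its volume, and that parent and child cells are equal or share a facet. Choose a facet $\sigma_u$ of $\Delta_u$ that is also a facet of the parent's cell. At the root, choose any facet.

**Step 2: Nested intervals.** Assign to each node a half-open interval of length $a_u$, starting with $[0,1)$. Place the children's intervals side by side, leaving $b_u/2$ free at each end.

Let $q_u$ be the largest integer power of $2$ not exceeding $(\ell_u/\kappa)^d/4$. Since $a_u\ge b_u$, we have $q_u\le b_u/4$. Move both endpoints inward to $q_u\mathbb Z$ and call the result $I_u$. The root interval is unchanged.

Let $O_u$ be $I_u$ with the children's intervals removed. The sets $O_u$ are disjoint finite unions of dyadic intervals. Each contains an *end segment* of length $b_u/4$ at either end of $I_u$. Also $|O_u|\asymp b_u$, because parent and child have comparable $q$. The total load at depth $k$ tends to zero, so the $O_u$ cover almost all of $[0,1)$.

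**Step 3: Rebalancing.** Bisect $[0,1)$ repeatedly, stopping at any interval contained in some $O_u$. Call these intervals *leaves*. For an interval $E$ that occurs, let $\hat E$ be its parent, and let $u(E)$ be the deepest node with $E\subset I_{u(E)}$.

Call $(E,v)$ a *pair* if $v$ lies on the path from $u(\hat E)$ down to $u(E)$, both ends included. For $E=[0,1)$, take $u(\hat E)$ to be the root.

If $(E,v)$ is a pair and $E\ne[0,1)$, then the interior of $\hat E$ contains an endpoint of $I_v$ or of a child's interval. Otherwise $\hat E$ would lie in $O_v$ and be a leaf, or it would lie in a child's interval and $u(\hat E)$ would be below $v$. Hence each $v$ is paired with at most $C$ intervals of each length, and
$$c(\ell_v/\kappa)^d\le|E|\le a_v. \tag{4}$$

**Step 4: Allocating volume.** Assign to each pair the *frame volume*
$$\phi(E,v)=\varepsilon\,\ell_v|E|^{1-1/d}/\kappa .$$
Summing geometric series and using (4) gives, for every interval $E_0$ that occurs,
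$$\sum_{E\subset E_0}\phi(E,v)\le C\varepsilon\min(b_v,|E_0|). \tag{5}$$
We claim that the sum of the left side over $v$ is at most $C\varepsilon|E_0|$. This is clear for $[0,1)$. Otherwise, consider a contributing node $v\ne u(\hat E_0)$. Its interval meets $\hat E_0$ without containing it, so one of its end segments meets $\hat E_0$. These segments are disjoint, so all but two lie inside $\hat E_0$. Thus, apart from three nodes, the contributing weights sum to at most $8|E_0|$. Now (5) proves the claim.

Fix $\varepsilon$ so that the frame volumes of each $v$ total at most $b_v/2$. Share the rest of $b_v$ among the leaves in $O_v$ in proportion to length. Call these shares *cap volumes*. The cap volume of a leaf $E$ is $\asymp|E|$.

Let $V(E)$ be the sum of all frame and cap volumes of $E$ and its subintervals. Then
$$V(E)\asymp|E|,\qquad V([0,1))=1. \tag{6}$$

**Step 5: Building blocks.** Let $\Sigma=\{1\ge y_1\ge\dots\ge y_{d-1}\ge0\}$. Identify a box $R$ affinely with $[-1,1]^d$, and write its points as $r\omega$ with $\|\omega\|_\infty=1$. Define $\xi(\omega)\in\Sigma$ by sorting $|\omega_1|,\dots,|\omega_d|$ in decreasing order and deleting the leading $1$. For a uniform point of $R$, the variable $\xi$ is uniform on $\Sigma$ and independent of $r$.

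Say that $R$ is *attached to* a facet $\sigma$ if its boundary is mapped by $A\circ\xi$, for some affine bijection $A:\Sigma\to\sigma$. Suppose $R$ has bounded aspect ratio and is attached to a facet of a cell $\Delta$ of diameter $\ell$. Let $y_0$ be the opposite vertex of $\Delta$.

*Cap.* The map $r\omega\mapsto rA\xi(\omega)+(1-r)y_0$ extends the boundary values. It is measure-preserving from $R$ onto $\Delta$, with Lipschitz constant at most $C\ell|R|^{-1/d}$.

*Frame.* Order the vertices of $\Sigma$ as $s_1,\dots,s_d$, and list those of $[0,1]\times\Sigma$ as
$$(0,s_1),\dots,(0,s_d),(1,s_1),\dots,(1,s_d).$$
The runs of $d+1$ consecutive vertices form the standard triangulation of this prism. Send the list to
$$As_1,\dots,As_d,\ y_0,\ As_1,\dots,As_{d-1},$$
and extend affinely on each simplex. Every simplex maps bijectively onto $\Delta$, so the resulting map $\Phi$ is measure-preserving. It is $C\ell$-Lipschitz, $\Phi(0,\cdot)=A$, and $\Phi(1,\cdot)$ parametrizes the facet opposite $As_d$. By choosing the order we can end on any other facet. By concatenating two prisms we can end on the original one.

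On the frame $\{\lambda\le r\le1\}$, put $t=(1-r^d)/(1-\lambda^d)$ and use the map $\Phi(t,\xi(\omega))$. It is measure-preserving onto $\Delta$ and leaves the inner box attached to the chosen facet. If $\lambda\ge c$ and the frame has volume $\phi$, the map is Lipschitz on each of the frame's $2d$ convex pieces, with constant at most
$$C\ell|R|^{1-1/d}/\phi. \tag{7}$$

*Frame followed by a cut.* Suppose the inner box is to be cut at $\omega_1=\theta$, where $|\theta|\le1-c$. Let $W$ equal $1$ at $-1,\theta,1$, vanish at the two midpoints, and be linear in between. Set
$$h_t(x)=tW(x/t)\ \text{ for }|x|<t,\qquad h_t(x)=|x|\ \text{ otherwise}.$$
This is $C$-Lipschitz in $(t,x)$. Each $h_t:[-1,1]\to[0,1]$ is measure-preserving, and $h_t(\pm1)=1$.

Define $\xi_t$ like $\xi$, with $h_t(\omega_1)$ in place of $|\omega_1|$. For each $t$ it is uniform on $\Sigma$. Hence $\Phi(t,\xi_t(\omega))$ is still measure-preserving and obeys (7). Since $h_1=W$, both parts of the inner box can be attached to the chosen facet through the same affine map. Their boundary maps agree on the cut.

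**Step 6: Assembly.** Inductively, give each interval $E$ a box of volume $V(E)$ attached to $\sigma_{u(\hat E)}$, starting with $S$. For the nodes $v=u(\hat E),\dots,u(E)$ in order, peel off a frame of volume $\phi(E,v)$ and map it onto $\Delta_v$. Each frame ends on the facet of the next node, and the last ends on $\sigma_{u(E)}$.

If $E$ is a leaf, cap the remaining box. Otherwise, use the third building block for the last frame, and cut the longest side into parts with the volumes required by the two halves of $E$.

By (6), each part receives at least a fixed fraction $p$ of the volume. Cutting a longest side in this way keeps all aspect ratios at most $1/p$, and peeling does not change them. All boxes used for $E$ have volume $\asymp|E|$. By (4) and (7), every frame and cap is piecewise $C\kappa$-Lipschitz.

**Step 7: Passage to the limit.** Stop after $k$ generations and cap all unfinished boxes. By (4), these caps are also $C\kappa$-Lipschitz. The resulting map $G_k$ is continuous and $C\kappa$-Lipschitz on finitely many convex pieces, hence on $S$.

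By (6) and Step 2, the unfinished volume tends to zero. So $G_k(z)$ is eventually constant for almost every $z$, and $G_k$ converges uniformly to a $C\kappa$-Lipschitz map $G:S\to\overline\Omega$. The frames and caps of a node $v$ deposit exactly $b_v$, uniformly, on $\Delta_v$. The pushforward is therefore Lebesgue measure on $\Omega$, and the compact image is $\overline\Omega$. ∎

## B Trees in John Domains and Proof of Proposition 1

**Lemma 1 (John tree).** *A $J$-John domain has a routing tree with $\beta\le C$ and $\kappa\le CJ^{d-1}$. Its boundary has measure zero.*

*Proof.* We use each cell once, with weight equal to its volume, and join only cells that intersect. This gives (R1) and (R2).

**Step 1: Stages.** Put $r_j=2^{1-j}\operatorname{diam}\Omega$. Fix a John path from each $x$. Let $x^j$ be its first point at distance $r_j$ from $x$, or its endpoint $x_0$ if there is none. Stage $0$ consists of the cells containing $x_0$, joined to one of them. Stage $j\ge1$ adds all new cells that meet a subpath from $x^j$ to $x^{j-1}$.

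Unless it is just $x_0$, such a subpath lies in $\overline B(x,2r_j)$ and has clearance at least $r_j/J$. It ends in a cell of an earlier stage. A cell of inradius at least $r_{j-1}$ has been added by stage $j-1$, as one sees by taking $x$ to be its incentre. So every cell is eventually added, and the cells of stage $j$ satisfy $cr_j/J\le\ell\le Cr_j$.

**Step 2: Parents.** At stage $j$, tile space by cubes of side $r_j$. The new cells arising from points $x$ in one cube lie within $Cr_j$ of that cube. Colour the cubes with $C$ colours so that these families do not touch for distinct cubes of one colour.

Process the colours in order. Following the subpaths shows that each remaining member of a family is connected, within the family, to the existing tree. Attach these members by a spanning forest.

A chain of ancestors moves at most $Cr_j$ within each colour of stage $j$. Summing over colours and later stages, all descendants of a stage-$j$ cell lie within $Cr_j\le CJ\ell$ of it. Its load is at most $C(J\ell)^d$, which gives the cost bound.

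Finally, (2) shows that every small ball centred on $\partial\Omega$ contains a ball in $\Omega$ of proportional radius. Thus $\partial\Omega$ has no density points and is null. ∎

*Proof of Proposition 1.* The interior of $D_\delta$ is $C$-John: move radially to the sphere of radius $3/4$, then along it. Lemma 1 and Proposition 2 give the map $S\to D_\delta$.

For the other direction, fold the unit sphere onto a hemisphere and apply the azimuthal equal-area projection. This gives a measure-preserving Lipschitz map $\zeta$ onto the unit ball of $\mathbb R^{d-1}$. In polar coordinates, $r\omega\mapsto(r,r\zeta(\omega))$ is then $C$-Lipschitz and measure-preserving from $D_\delta$ onto the convex body $\{\delta\le r\le1,\ |y|\le r\}$. This body contains a ball of radius $1/4$.

It remains to map this body to the cube (compare [12]). Let $\varrho_0,\varrho_1$ be their radial functions, about the centres of that ball and of the cube. Let $f_i\propto\varrho_i^d$ be probability densities on the sphere. These functions are $C$-Lipschitz and $\asymp1$.

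Solve $\Delta_{\mathbb S^{d-1}}U=f_0-f_1$. Schauder estimates give $\|U\|_{C^2}\le C$. The time-one flow $\psi$ of $\nabla U/((1-t)f_0+tf_1)$ is therefore $C$-Lipschitz, and it carries $f_0$ to $f_1$. The required map is $r\varrho_0(\omega)\omega\mapsto r\varrho_1(\psi(\omega))\psi(\omega)$. ∎

## C Proof of Theorem 1 (Exact Coverage Criterion)

We use the closed-set form of the Hex theorem [13], obtained by refining the board. *If a $d$-dimensional box is covered by $d$ closed sets, one assigned to each axis, then one of them has a connected subset meeting both facets normal to its axis.*

**Lemma 2 (Wide corridors).** *Let $G:S\to\mathbb R^d$ be $L$-Lipschitz, with $|G^{-1}(E)|\le|E|$ for all Borel $E$. Put $F=G(S)$.*

*(i) Some point has clearance at least $cL^{1-d}$ in $F$.*

*(ii) For $h>0$, any two points of clearance at least $CL^dh$ are joined by a path of clearance at least $h$.*

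*Proof.* Note that $L\ge1$. In (i), take $h=cL^{1-d}$. In (ii), clearances are at most $\sqrt d\,L$, so a large $C$ forces $h\le cL^{1-d}$. In both cases $L^{d-1}h$ is as small as we wish.

**Step 1: Connected preimages are small.** Suppose $Z\subset S$ is connected and $\operatorname{diam}G(Z)\le24h$. There are at least $L\operatorname{diam}Z/(2h)$ disjoint open balls of radius $h/L$ centred on $Z$. Their intersections with $S$ all map into one set of volume $Ch^d$. Comparing volumes gives
$$\operatorname{diam}Z\le\eta:=C_1L^{d-1}h. \tag{8}$$

**Step 2: Projection.** Let $P_0$ be a maximal $h$-separated subset of $\mathbb R^d\setminus F$. Let $P_1$ be a maximal $h$-separated set of points at distance at least $4h$ from $P_0$. Each Voronoi tile of $P_0\cup P_1$ lies within $4h$ of its centre.

Call the tiles centred in $P_1$ *deep*. Their points are at least $2h$ from $P_0$, and so have clearance at least $h$. Let $A_1,\dots,A_k$ be the components of the union of the closed deep tiles. Each is path-connected.

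Define $\Pi$ on $F$ to be the identity on deep tiles, and radial projection from the centre to the boundary on the other tiles. It is continuous, because those centres are outside $F$. It moves points by at most $4h$. Its image lies in a finite polyhedral complex $X$ whose only $d$-faces are the deep tiles. Put $g=\Pi\circ G$.

**Step 3: A cover by $d$ sets.** In the barycentric subdivision of $X$, points have coordinates indexed by faces $\sigma$. Let $H_\sigma$ be the closed set on which the coordinate of $\sigma$ is maximal. It has diameter at most $16h$, and distinct faces of equal dimension give disjoint sets. Define
$$Y_0=\bigcup_iA_i\cup\bigcup_{\dim\sigma=0}H_\sigma,\qquad Y_j=\bigcup_{\dim\sigma=j}H_\sigma\quad(1\le j\le d-1).$$
These closed sets cover $X$. For $j\ge1$, a connected subset of $g^{-1}(Y_j)$ maps into one $H_\sigma$, so its diameter is at most $\eta$ by (8). For a vertex $\sigma$, the set $H_\sigma$ meets $A_i$ only if $\sigma\in A_i$. Hence distinct $A_i$ lie in distinct components of $Y_0$.

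**Step 4: Proof of (i).** If there were no deep tile, the same diameter bound would hold for $g^{-1}(Y_0)$. Since $\eta<1$, this contradicts the Hex theorem in $S$.

**Step 5: Proof of (ii).** Choose preimages of the two points $x,x'$. Move them by at most $C\eta$ to distinct points at distance at least $\sqrt d\,\eta$ from $\partial S$. Take a box whose axis is the segment between them and whose other sides have length $2\eta$. It lies in $S$.

Assign $g^{-1}(Y_0)$ to that axis and the other sets to the remaining axes. No other set can join its two facets. So a connected subset of $g^{-1}(Y_0)$ joins the two ends of the box.

The map $G$ sends these ends into balls of radius $C_2L\eta$ about $x$ and $x'$. If the constant in (ii) is large, these balls have clearance greater than $4h$. They meet only deep tiles, so each lies in a single $A_i$, where $\Pi$ is the identity. By Step 3, it is the same $A_i$ for both. ∎

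*Proof of Theorem 1.*

**Step 1: (c)⇒(a).** By Proposition 1 and a dilation of the target, we may assume that $G$ is as in Lemma 2. Its hypotheses are preserved when we restrict $G$ to a subcube and dilate source and target equally. So for each dyadic cube $R\subset S$ of side $s$, we can fix a point $x_R$ of clearance at least $cL^{1-d}s$ in $G(R)$.

Given $z\in S$, choose nested dyadic cubes $R_j\ni z$ of side $2^{-j}$. By Lemma 2(ii), applied to $R_j$, the points $x_{R_{j+1}}$ and $x_{R_j}$ are joined within $G(R_j)$ by a path of clearance at least $cL^{1-2d}2^{-j}$.

Concatenate these paths to obtain a path $\gamma$ from $G(z)$ to $x_S$. It lies in $\operatorname{int}F$, except possibly for its initial point. For $y$ on the $j$th piece, $\gamma[G(z),y]\subset G(R_j)$, and therefore
$$\operatorname{diam}\gamma[G(z),y]\le\sqrt d\,L2^{-j}\le CL^{2d}\rho_F(y).$$
Thus $\operatorname{int}F$ is a $CL^{2d}$-John domain with closure $F$. For a measure-preserving $G$ no dilation is needed, which gives the lower bound in (3).

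**Step 2: (a)⇒(b).** Lemma 1 and Propositions 1 and 2 handle the uniform density and give the upper bound in (3). For general $f$, extend it to a Lipschitz function on $\mathbb R^d$ with the same positive bounds, and set
$$H(x_1,x')=\Big(\int_0^{x_1}f(t,x')\,dt,\ x'\Big).$$
This homeomorphism is bi-Lipschitz on bounded sets and carries $f\,dx$ to Lebesgue measure. Hence $H(F)$ has volume one and is the closure of a John domain. Compose a measure-preserving Lipschitz map onto $H(F)$ with $H^{-1}$.

The implication (b)⇒(c) follows by taking $f=1$. ∎

## D Proof of Theorem 2 (Isoperimetric Formula)

**Step 1: Lower bound.** Let $G:S\to\overline\Omega$ be measure-preserving and $L$-Lipschitz. For smooth $\psi$, the Sobolev–Poincaré inequality on the square, applied to $\psi\circ G$, gives
$$\Big\|\psi-\int_\Omega\psi\Big\|_{L^2(\Omega)}\le CL\int_\Omega|\nabla\psi| .$$
Approximating indicators yields $\operatorname{Iso}(\Omega)\le CL$.

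**Step 2: Centring.** Let $\varphi:\mathbb D\to\Omega$ be conformal, and put $\nu(E)=|\varphi(E)|$. Hersch's lemma [14] says that a finite measure with a density on the disc can be given barycentre zero by a disc automorphism. Choose $\varphi$ accordingly. Then
$$\nu\{z:\operatorname{Re}(z\bar\zeta)>\tfrac12\}\le\tfrac23\qquad\text{whenever }|\zeta|=1. \tag{9}$$

**Step 3: The tree.** The nodes are the dyadic arcs $A$ of the circle. For an arc of generation $j$ with midpoint $\zeta_A$, put
$$z_A=(1-2^{-j})\zeta_A,\qquad T_A=\{r\zeta:\zeta\in A,\ 1-2^{-j}\le r<1\}.$$
Place the node in a cell containing $\varphi(z_A)$. Its weight is the $\nu$-measure of $T_A$ with the two children's boxes removed, so its load is $\nu(T_A)$.

Koebe's distortion theorem gives $b_A\asymp\ell_A^2$. It also shows that $\varphi$ carries the hyperbolic metric to one comparable with $|dx|/\rho_\Omega$. The points $z_A$ form a hyperbolic net, so (R1) and (R2) hold with an absolute $\beta$.

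**Step 4: Loads.** We use [17, Corollary 4.18]. If an arc has harmonic measure at least $\alpha$ from $z$, then some hyperbolic geodesic from $z$ to that arc has $\varphi$-image of length at most $C(\alpha)\rho_\Omega(\varphi(z))$.

Let $j\ge j_0$, a large absolute constant. Take the two points of modulus $1-2^{1-j}$ on the radii through the midpoints of the arcs adjacent to $A$. Join each to its arc by such a geodesic, and join them to each other by the short circular arc about $0$.

This crosscut has image of length at most $C\ell_A$. It encloses a region that contains $T_A$ and lies in a set of the form (9). The isoperimetric inequality therefore gives
$$a_A\le C\operatorname{Iso}(\Omega)^2\ell_A^2 .$$
The boundedly many nodes of generation at most $j_0$ have comparable $\ell_A$. Also $\operatorname{Iso}(\Omega)\ge c$, by testing with a small disc. Summing shows that the same bound holds for the earlier generations. Hence $\kappa\le C\operatorname{Iso}(\Omega)$, and Propositions 1 and 2 finish the proof. ∎

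## E Proof of Theorem 3 (No-Fly Zone Bound)

Since $\frac34\le|F|\le1$, normalizing the area only changes constants. The lower bound is Lemma 2(i). For the upper bound, let $N$ be the least power of $4$ with $N\ge m$. We construct a routing tree with absolute $\beta$ and cost $C\sqrt N$.

**Step 1: Squares.** Let $P$ be the set of centres, and put $\rho_0=\operatorname{dist}(\cdot,P\cup\partial S)$. Let $\Psi$ push each punctured disc $B_i=B(p_i,\frac32r_i)$ radially onto its boundary, and fix all other points. Then
$$\rho_0(x)\le3\rho_F(\Psi x),\qquad|\Psi x-x|\le3\rho_F(\Psi x). \tag{10}$$

Starting from $S$, subdivide a closed dyadic square $Q$ if its concentric triple meets $P\cup\partial S$. Otherwise call it *terminal*. Discard squares contained in some $B_i$.

On a retained square of side $s$ we have $\rho_0\le Cs$. If the square meets $B_i$, it meets $\partial B_i$, where $\rho_0\ge r_i/2$, so $r_i\le Cs$. Hence $\rho_F\circ\Psi\le Cs$ on retained squares, and $\rho_F\circ\Psi\asymp s$ on terminal ones.

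**Step 2: Stations and their masses.** Let $k(Q)$ count the centres in the interior of $Q$. Each square receives $n(Q)$ points called *stations*, each with nominal mass $M=s^2/n(Q)$. Start with $n(S)=N$. When $Q$ is subdivided, there are two cases.

- If $n(Q)\ge4\max(k(Q),1)$, give each child $n(Q)/4$ stations. Link the stations of $Q$ bijectively to those of its four children.
- Otherwise say that $Q$ *splits*. Give each child $n(Q)$ stations, and link the stations of $Q$ bijectively to those of each child.

Mass is conserved in both cases, and each child has at least $k(Q)$ stations. Links to discarded squares are then dropped. Call the remaining links *outer*.

The $N$ stations of $S$ still need a common root. Choose successive dyadic squares $S=Q_0\supset Q_1\supset\dots\supset Q_h$, with $4^h=N$ and $k(Q_j)\le n_j:=N4^{-j}$. Let $o$ be the centre of $Q_h$. For $j\ge1$, give $Q_j$ a separate family of $n_j$ stations of mass $1/n_j$. Make each station of $Q_{j+1}$ the parent of four stations of $Q_j$, using each once. Call these links *inner*.

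**Step 3: Placing the stations.** Consider a family of $n$ stations in a square $Q$ of side $s$. Its dyadic parent $\hat Q$ has $k(\hat Q)\le4n$, where $\hat S=S$. On each axis choose $n$ coordinates in the middle half of the side, so that:

- they are $s/(8n)$-separated;
- they are at least $s/16$ from the coordinate of $o$;
- for each of them and each $r>0$, at most $Cnr/s$ centres inside $\hat Q$ have their coordinate within $r$ of it.

By the weak-type maximal inequality, the last condition excludes length at most $s/8$ when $C$ is large. The second excludes at most $s/8$. A set of length $s/4$ remains, and it contains $n$ separated points. Pair the coordinates to place the stations.

**Step 4: Lanes.** Join linked stations by a horizontal and a vertical segment, and call this path a *lane*. It belongs to the larger of the two squares, whose side and station count we denote by $s$ and $n$. The lane stays at least $s/8$ from the boundary of that square. By Step 3, each of its points satisfies
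$$\#(P\cap B(x,r))\le Cnr/s\quad(r\le s/8),\qquad\rho_0(x)\ge cs/n. \tag{11}$$

Give the lane the width $w=\sqrt{M/N}$, where $M$ is the mass of its child station. Then $w\asymp s/\sqrt{nN}$ for outer lanes, and $w=s/n$ for inner lanes.

Apply $\Psi$ to the lane. Replace the image by a chain of distinct cells that it meets, running from start to end with consecutive cells intersecting. In each cell, of diameter $\ell$, put a node of weight $w\ell$. Join these chains according to the links. At the root station, take the first node of one chain as the root and attach the other chains to it.

The map $\Psi$ replaces each full chord of a disc $B_i$ by an arc at most $\pi/2$ times as long. The partial chords at the ends of the two segments add at most $Cr_i$ each. The image therefore has length at most $Cs$ for an outer lane, and at most $C$ for an inner lane.

The diameters of the cells met by a path sum to at most a constant times its length plus its largest clearance. This follows from the bounded overlap of slightly enlarged cells. The total weight of a lane is thus at most
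$$CM\sqrt{n/N}\quad\text{(outer)},\qquad CMs\quad\text{(inner)}. \tag{12}$$

**Step 5: Covering the free region.** At each station of a terminal square, append a node of weight $M$.

For each disc, choose a terminal square meeting $\partial B_i$. Its side is $\asymp r_i$, so each square is chosen at most $C$ times. From each of its $n$ stations hang a copy of the binary tree of dyadic arcs of $\partial B(p_i,r_i)$. Place an arc of generation $j$ at distance $2^{-j-1}r_i$ outside its midpoint, with weight $4^{-j}r_i^2/n$.

The terminal squares cover the part of $\operatorname{int}F$ outside the $B_i$, and these binary trees serve the remaining collars. So the nodes of this step satisfy both bounds in (R2) on their own. Each has weight $\asymp\ell^2/n$ and comparable load, hence cost at most $C\sqrt n\le C\sqrt N$. The whole tree satisfies (R1).

**Step 6: Loads.** We claim that the weight below a station of mass $M$ is at most $CM$. Conservation of mass gives this for the nodes of Step 5. For inner lanes it follows by summing (12) over the dyadic values of $s$.

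For outer lanes, descend from the station at random, choosing links in proportion to mass and stopping at terminal or discarded squares. By (12), their weight is at most
$$CM\ \mathbb E\sum_{Q\text{ visited}}\sqrt{n(Q)/N}.$$
While the count stays equal to $n$, the squares split, and the walk chooses uniformly among four children. If $n\ge4$, a splitting square contains more than $n/4$ centres, so each generation has at most $4N/n$ such squares. If $n=1$, at most $C(N+2^j)$ squares are subdivided $j$ generations below a given square.

The expected number of visits with count $n$ is therefore at most
$$1+\sum_{j\ge0}\min\{1,\ C4^{-j}(N/n+2^j)\}\le C(1+\log(N/n)).$$
Multiplying by $\sqrt{n/N}$ and summing over $n=N,N/4,\dots,1$ proves the claim. Every lane node consequently has cost at most $C\sqrt M/w=C\sqrt N$.

**Step 7: Congestion.** It remains to show that the lanes using a cell $\Delta$ of diameter $\ell$ have total width at most $C\ell$. By (10) and (11), such a lane passes within $C\ell$ of $\Delta$ before $\Psi$ is applied, and $\ell\ge cs/n$. By the separation in Step 3, each square contributes at most $Cn\min(1,\ell/s)$ such lanes of each kind.

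The inner lanes of $Q_j$ thus contribute width at most $C\min(\ell,2^{-j})$. They lie at distance $\asymp2^{-j}$ from $o$, so only boundedly many levels with $2^{-j}\ge\ell$ contribute. Their total is at most $C\ell$.

For outer lanes, Step 1 gives $\ell\le Cs$. So boundedly many squares of each generation contribute, each with width at most $C\ell\sqrt{n(Q)/N}$. Let $s_*$ be the largest contributing side, and let $x_*$ be a point of a corresponding lane within $C\ell$ of $\Delta$. By (11) and $m\le N$,
$$\ell\ge cs_*/N,\qquad\#(P\cap B(x_*,r))\le CNr/s_*\quad\text{for all }r>0.$$

Any contributing square or ancestor of one, of side $s$, lies in $B(x_*,Cs)$ and has $s\ge c\ell$. It therefore satisfies $\max(k(Q),1)\le CNs/s_*$. A child $Q'$ of $Q$ has
$$n(Q')\le\max\{n(Q)/4,\ 4\max(k(Q),1)\}.$$
Induction from $n(S)=N$ now gives $n(Q)\le CNs/s_*$ for all these squares. The outer lanes have total width at most
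$$C\ell\sum_{\text{dyadic }s\le s_*}\sqrt{s/s_*}\le C\ell .$$

This proves (R2). Propositions 1 and 2 give $\Lambda(F)\le C\sqrt N\le C\sqrt m$. ∎
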